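# Thinning an unknown distribution via orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized post-selection inference, the analyst chooses a question after seeing a noisy copy of every observation. For special parametric families, data thinning supplies a second fold that is independent of this copy. We show that asymptotically no parametric family is needed. From the same $n$ observations, and without knowing their distribution, we extract a subsample that is indistinguishable in total variation from newly collected data, jointly with the entire noisy copy. Any classical test or confidence interval can therefore be used after any selection rule. The subsample has size nearly $(1-\rho^2)n$, where $\rho$ is the maximal correlation between an observation and its noisy copy, and no procedure can do better. The result holds whenever $\rho<1$ and the $\chi^2$-information between the two is finite. When the noise is added to a bounded transformation of the data, we also treat selected subgroups such as estimated clusters. There we attain the optimal size with exponentially small error, uniformly over all distributions and conditionally on the realized noisy copy.

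## 1 Introduction

The oldest protection against choosing and answering a question with the same data is to hold some observations back (Cox, 1975). A newer one is to show the analyst all of the observations, but only through noise (Tian and Taylor, 2018). In this paper, we show that a holdout set can still be recovered after every observation has been seen through noise, and we determine how large it can be.

Formally, let $X_1,\dots,X_n$ be independent draws from an unknown distribution $P$. The analyst sees $Y_i=X_i+W_i$, where $W_i$ is external noise, and uses $Y=(Y_1,\dots,Y_n)$ in any way to select a hypothesis or a parameter. We ask what remains for inference.

*Data thinning* gives the ideal answer: a second fold that is independent of $Y$ (Rasines and Young, 2023; Neufeld et al., 2024; Dharamshi et al., 2025). It requires a suitable parametric family, and is impossible even for a Bernoulli observation. *Data fission* works with the conditional distribution given $Y$, and also requires a model (Leiner et al., 2025). Asymptotic versions of Gaussian thinning remove the model, but restrict selection to act through approximately Gaussian summaries (Rasines and Young, 2023; Lei, 2025; Perry et al., 2026).

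Our starting point is the proposal of Dharamshi, Zou and Witten (2026), who replace independence with *orthogonality*. They allow any selection rule, and test a moment condition implied by the selected null. Their post-selection theory needs an asymptotically linear estimator of the unknown parameter, together with a model-specific correction $(I+B)^{-1}$.

We show that orthogonalization can deliver independence after all. We orthogonalize a histogram of $X$ against $Y$, and then draw a subsample of $X$ whose histogram matches the result. Once shuffled, this subsample behaves like an independent sample from $P$. Its largest possible size is $(1-\rho^2)n$ to first order. For Gaussian data, it carries as much information about the mean as the inference fold of Gaussian thinning, although the procedure uses neither Gaussianity nor the variance.

The closest probabilistic work concerns *broken samples* (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). Those authors show that when the $\chi^2$-information is finite, the dependence between $Y$ and a shuffled, uniformly chosen fraction of $X$ cannot be detected with vanishing error. They also use histograms as the detecting statistics. The dependence in their setting does not disappear, and our task is to remove it when $P$ is unknown. We borrow two further ideas. Hiding one report among others comes from privacy amplification by shuffling (Erlingsson et al., 2019; Balle et al., 2019). Adjusting counts by Gaussian noise and rounding comes from the comparison of experiments (Carter, 2002), and is related to sample amplification (Axelrod et al., 2024).

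Section 2 defines a fresh sample. Section 3 constructs one and proves that its size is optimal. Section 4 treats selected subgroups, and Section 5 discusses limitations. All proofs are in the supplementary materials.

## 2 Recasting post-selection inference as the recovery of a fresh sample

Let $X_i$ and $Y_i$ take values in Euclidean spaces. Given $X$, the $Y_i$ are drawn independently from a known kernel $K(\cdot\mid X_i)$. Additive noise is the main example, and then $Y$ is the fold $X^{(1)}$ of Dharamshi, Zou and Witten (2026). We write $Q$ for the distribution of $Y_i$, and $Kg(x)=\int g(y)K(dy\mid x)$.

A *procedure* is a randomized map, not depending on $P$, from $(X,Y)$ to a list $Z=(Z_1,\dots,Z_M)$ of possibly random length. Let $Z^*$ be an ideal list that, given $(Y,M)$, consists of $M$ independent draws from $P$. Define

$$
\mathrm{err}_n(P\mid y)=\mathrm{TV}\{\mathcal L(M,Z\mid Y=y),\ \mathcal L(M,Z^*\mid Y=y)\},\qquad \mathrm{err}_n(P)=E\,\mathrm{err}_n(P\mid Y).
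$$

Thus $\mathrm{err}_n(P)$ is the total variation distance between $(Y,M,Z)$ and $(Y,M,Z^*)$. We call $Z$ *fresh* when this error is small.

**Proposition 1.** *For each $y$, let $\mathcal P_0(y)$ be a null hypothesis, and let $\vartheta_{y,m}$ be a level-$\alpha$ test of it for $m$ independent and identically distributed observations. If $P\in\mathcal P_0(y)$, then*

$$
\Pr\{\vartheta_{y,M}(Z)=1\mid Y=y\}\le\alpha+\mathrm{err}_n(P\mid y).
$$

*The same bound holds for the non-coverage probability of a $1-\alpha$ confidence set for any functional of $P$ selected from $y$.*

No restriction is placed on the selection rule, the hypothesis or the test. Power transfers in the same way.

The amount of fresh data is governed by the maximal correlation $\rho$ (Rényi, 1959), defined by

$$
\rho^2=\sup_h\frac{\mathrm{Var}\,E[h(X_1)\mid Y_1]}{\mathrm{Var}\,h(X_1)}.
$$

We set $\rho=0$ if $P$ is a point mass.

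**Condition 1.** The distribution of $(X_1,Y_1)$ has a density $\ell\in L^2(P\otimes Q)$ with respect to $P\otimes Q$, and $\rho<1$.

The quantity $\|\ell\|^2-1$ is the $\chi^2$-information. If $\ell$ is positive and square integrable, then $\rho<1$ automatically. Supplement A.2 verifies this fact, and checks Condition 1 in the following examples.

**Example 1.** $P=N(\mu,\sigma^2)$ and $W_i\sim N(0,\tau^2)$. Here $\rho^2=\sigma^2/(\sigma^2+\tau^2)$.

**Example 2.** $P$ is any distribution on the line with finite variance, and $W_i$ is Cauchy.

**Example 3.** $P$ is zero-inflated Poisson, and $W_i$ is symmetric Skellam.

**Example 4.** $P$ is arbitrary, and $Y_i=\phi(X_i)+W_i$ with $\phi$ bounded and $W_i$ nondegenerate Gaussian. The fresh sample still consists of untransformed observations.

## 3 Constructing a fresh sample

### 3.1 Orthogonalizing the histogram

A uniformly chosen subsample is not fresh, because its histogram is correlated with that of $Y$. To remove this correlation, we use the residual $g(Y_i)-Kg(X_i)$. It is computable and has conditional mean zero given $X_i$, whatever $P$ may be.

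We describe the algorithm for real $X_i$ and $Y_i$ with continuous distribution functions. This loses no generality. In any other case, append an independent uniform variable to each $X_i$ and each $Y_i$, and apply fixed Borel isomorphisms onto the line. The kernel remains known, and $\ell$ and $\rho$ are unchanged.

**Algorithm 1 (A fresh sample via orthogonalization).**

Input: pairs $(X_i,Y_i)$ for $i=1,\dots,n$; the kernel $K$; and a tolerance $\delta\in(0,1/4)$.

1. Randomly divide the units into two pilot sets and a reserve set, each of size $\lfloor\delta n\rfloor$, and a working set $\mathcal I$ containing the remaining $n_0$ units.
2. Let $d=\lceil\log n\rceil$. Cut the $X$-axis and the $Y$-axis into $d$ cells each, at the empirical $j/d$ quantiles of the first pilot set. Let $e(x),g(y)\in\mathbb R^{d-1}$ be the indicators of the first $d-1$ cells. Put $D_i=g(Y_i)-Kg(X_i)$.
3. On the second pilot set, compute the sample covariances $\hat\Sigma=\widehat{\mathrm{Var}}(e)$ and $\hat H=\widehat{\mathrm{Var}}(D)$, and set
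$$
\hat\Gamma=\widehat{\mathrm{Cov}}(e,g)\hat H^{-1},\qquad \hat V=\hat\Sigma+\hat\Gamma\hat H\hat\Gamma^\top .
$$
Let $\hat\lambda$ be the largest number with $\hat\lambda\hat V\preceq\hat\Sigma$, and let $M=\lfloor(1-\delta)\hat\lambda n_0\rfloor$.
4. Form the orthogonalized histogram $\tilde p=n_0^{-1}\sum_{i\in\mathcal I}\{e(X_i)-\hat\Gamma D_i\}$.
5. Draw $\xi\sim N(0,\hat\Sigma-M\hat V/n_0)$. Round $M\tilde p+\sqrt M\xi$ to integers $U_1,\dots,U_{d-1}$, and set $U_d=M-\sum_{a<d}U_a$.
6. For each $a$, sample $U_a$ working units without replacement from the $a$th $X$-cell. Return their $X$-values in uniformly random order.

If a step cannot be carried out, return the empty list.

The division in Step 1 and the identities of the returned units are not disclosed. The reserve units are never returned. Their role is to hide which of the $Y_i$ belong to working units.

### 3.2 Validity and size

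**Theorem 1 (Nonparametric thinning).** *For every $P$ and $K$ satisfying Condition 1, Algorithm 1 satisfies*

$$
\mathrm{err}_n(P)\to0\qquad\text{and}\qquad \Pr\{M\ge(1-4\delta)(1-\rho^2)n\}\to1 .
$$

The algorithm corrects only about $\log n$ linear statistics, yet the conclusion covers every function of $Y$. The proof has two parts. First, the counts $U$ are asymptotically multinomial and independent of $Y$. Second, shuffling makes the positions of the observations within their cells asymptotically independent of $Y$.

**Remark 1.** In Example 1, thinning with known $\sigma^2$ leaves the fold $X_i-\sigma^2W_i/\tau^2$. Its total Fisher information for $\mu$ is $n(1-\rho^2)/\sigma^2$, which is exactly that of $(1-\rho^2)n$ new observations.

**Remark 2.** If $K$ has density $k$, rejection sampling gives a fresh sample by keeping unit $i$ with probability $\inf_xk(Y_i\mid x)/k(Y_i\mid X_i)$. In Examples 1–3 this probability is zero.

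### 3.3 Optimality

A procedure could simply simulate from one fixed $P$, so a converse must involve nearby distributions. The next result requires only pointwise validity, and allows the output to be synthetic.

**Theorem 2 (The fraction $1-\rho^2$ is optimal).** *Let $P$ be nondegenerate, let $K$ be any kernel, and let $\lambda>1-\rho^2$. There is a bounded $h$ with $E_Ph=0$ such that, for $dP_t=(1+th)\,dP$, no procedure satisfies*

$$
\mathrm{err}_n(P_t)\to0\qquad\text{and}\qquad {\Pr}_{P_t}(M\ge\lambda n)\to1
$$

*for every $t$ in a neighbourhood of zero.*

If $P$ satisfies Condition 1, then so does $P_t$ for small $t$. Theorems 1 and 2 therefore identify a sharp threshold.

**Remark 3.** For an efficient estimator, the matrix $B$ of Dharamshi, Zou and Witten (2026) equals $-\mathcal I_X^{-1}\mathcal I_Y$, where $\mathcal I_X$ and $\mathcal I_Y$ are Fisher information matrices. Hence $1-\rho^2$ is the infimum of the smallest eigenvalue of $I+B$ over regular parametric submodels. Theorem 1 shows that this fraction of information can be realized as actual observations.

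The requirement $\rho<1$ is necessary by Theorem 2, but it does not suffice on its own.

**Proposition 2.** *Let $P$ be standard exponential and $W_i\sim N(0,\tau^2)$. Then $\rho<1$. However, if a procedure returns a subsample with $\Pr(M\ge\lambda n)\to1$ for some $\lambda>0$, then $\liminf_n\mathrm{err}_n(P)>0$.*

The obstruction lies in the largest observations. By Example 2, heavier-tailed noise removes it.

## 4 Extension to selected subgroups

### 4.1 The conditional problem

Noise is most useful when the analyst must see a unit in order to select it, as in clustering. We now let the $X_i$ be independent with arbitrary distributions. The analyst selects a group $S(y)$, and the selected null hypothesis or model states that its members share an unknown distribution $P$. We relabel these members as $1,\dots,n$.

**Condition 2.** The kernel has a density $k$, and the selected $y_i$ lie in a set $\mathcal Y_0$ with the following properties.

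1. There is an $L$ such that $0<k(y\mid x)\le Lk(y\mid x')$ for all $x,x'$ and all $y\in\mathcal Y_0$.
2. For each $\eta>0$, the sample space has a finite measurable partition such that $k(y\mid x)\le e^\eta k(y\mid x')$ whenever $x,x'$ share a cell and $y\in\mathcal Y_0$.

This condition concerns only the randomization. It holds for $Y_i=\phi(X_i)+W_i$ when $\phi$ and $\mathcal Y_0$ are bounded and the noise density is positive and continuous. For Laplace noise, $\mathcal Y_0$ may be the whole space.

Given $Y=y$, the selected observations are independent, with distributions

$$
dP_i=w_i\,dP,\qquad w_i(x)=\frac{k(y_i\mid x)}{\int k(y_i\mid x')\,dP(x')}.
$$

This is a biased sampling model in the sense of Vardi (1985), with one observation for each weight function. Define

$$
m^*(P,y)=\min\left\{\inf_h\frac{\sum_i\mathrm{Var}_{P_i}h}{\mathrm{Var}_Ph},\ \ \inf_x\sum_iw_i(x)\right\}.
$$

The first term measures the remaining information in the least favourable direction. The second measures the supply of observations in the most depleted region.

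### 4.2 Thinning the selected group

Classical thinning writes the data as a sum of independent terms, and samples one term given the sum. We apply that recipe to a vector of counts. Its conditional distribution turns out to have a multinomial convolution factor, up to an exponentially small error. Below, count vectors are identified with their first $d-1$ coordinates.

**Algorithm 2 (A fresh sample from a selected group).**

Input: the selected pairs $(X_i,y_i)$; a tolerance $\eta\in(0,1)$; and a partition $A_1,\dots,A_d$ from Condition 2, with $d\ge2$ and points $t_a\in A_a$. Put $v_{ia}=k(y_i\mid t_a)/k(y_i\mid t_1)$ and $\beta=(e^\eta+L\eta)^{-1}$.

1. Independently give unit $i$ the label $a$ with probability
$$
\beta\{1(X_i\in A_a)+\eta/d\}\,\frac{k(y_i\mid t_a)}{k(y_i\mid X_i)},
$$
and discard it with the remaining probability.
2. Form the probability vector $\hat p_a\propto\sum_{i\le\lceil\eta n\rceil}1(i\text{ has label }a)/v_{ia}$. Let $\mathcal I$ consist of the labelled units with $i>\lceil\eta n\rceil$.
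3. For a probability vector $q$, let $q_i$ be the probability vector with $q_{ia}\propto v_{ia}q_a$. Set $M=\lfloor\mu(\hat p)-\eta n\rfloor$, where
$$
\mu(q)=\min\left\{\inf_{f\in\mathbb R^d}\frac{\sum_{i\in\mathcal I}\mathrm{Var}_{q_i}f}{\mathrm{Var}_qf},\ \ \min_a\sum_{i\in\mathcal I}\frac{q_{ia}}{q_a}\right\}.
$$
4. Let $N$ count independent labels with distributions $\hat p_i$, $i\in\mathcal I$, and let $U\sim\mathrm{Mult}(M,\hat p)$. By linear programming, choose the distribution of an independent $R\in\mathbb Z^{d-1}\cap[-n,n]^{d-1}$ to minimize $\mathrm{TV}(N,U+R)$. Draw $U$ from its conditional distribution given that $U+R$ equals the observed label counts in $\mathcal I$.
5. For each $a$, sample $U_a$ units with label $a$ from $\mathcal I$ without replacement. Return their $X$-values in uniformly random order.

If $M\le0$ or a step cannot be carried out, return the empty list.

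**Theorem 3 (Distribution-free thinning after selection).** *Assume Condition 2, and let $\epsilon>0$. There are $\eta,C,c>0$, depending only on $\epsilon$, $k$ and $\mathcal Y_0$, such that for every $n$, every $P$ and all $y_1,\dots,y_n\in\mathcal Y_0$, Algorithm 2 satisfies*

$$
\mathrm{err}_n(P\mid y)\le Ce^{-cn},\qquad \Pr\{M<m^*(P,y)-\epsilon n\mid Y=y\}\le Ce^{-cn}.
$$

**Theorem 4 (The size $m^*$ is optimal).** *Assume Condition 2, and fix a sequence $y=y^{(n)}\in\mathcal Y_0^n$. Suppose that a procedure satisfies $\sup_{P'}\mathrm{err}_n(P'\mid y)\to0$. If $P$ has no atoms and $\Pr_P(M\ge m_n\mid Y=y)\to1$, then $m_n\le m^*(P,y)+o(n)$.*

By Proposition 1, every classical level-$\alpha$ test has selective Type I error at most $\alpha+Ce^{-cn}$. This bound holds for each realized $y$, however improbable the selection. Disjoint groups can be processed separately, which gives independent fresh samples for a two-sample comparison.

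**Remark 4.** Suppose that the data and the noise each have $J$ independent coordinates, as in the clustering model of Dharamshi, Zou and Witten (2026), and that every coordinate uses the same kernel satisfying Condition 2. We may run Algorithm 2 on each coordinate and truncate the outputs to a common length. The error is at most $JCe^{-cn}$, so $J$ may grow exponentially with $n$.

When every unit is selected, we recover the threshold of Section 3 with a uniform rate.

**Corollary 1.** *Suppose that $X_1,\dots,X_n$ are independent draws from $P$, and that Condition 2 holds with $\mathcal Y_0$ equal to the whole space. For each $\epsilon>0$, there are $\eta,C,c>0$ such that, for every $P$, Algorithm 2 has $\mathrm{err}_n(P)\le Ce^{-cn}$ and returns at least $(1-\rho^2-\epsilon)n$ observations with probability at least $1-Ce^{-cn}$.*

## 5 Discussion

We have shown that a noisy look at every observation costs a fraction $\rho^2$ of the sample. The remainder can be recovered and analysed as though it had just been collected.

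This also clarifies the comparison with sample splitting. For identically distributed data, revealing $\rho^2n$ clean observations leaves a holdout of the same size, and gives the analyst at least as much Fisher information in every direction. When a fully fresh sample is required, the advantage of noise is therefore that every unit can be inspected and assigned to a group.

Several limitations remain. The fresh sample supports inference on a common distribution $P$, but not on the individual means of a heterogeneous group. The convergence in Theorem 1 depends on how well step functions approximate $\ell$, and the constants in Theorem 3 deteriorate with the number of cells. Both may be poor for high-dimensional dependent data, and we have not studied the algorithms numerically. Finally, Proposition 2 shows that the integrability in Condition 1 cannot simply be dropped, but we have not identified the weakest condition that could replace it.

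# Supplementary Materials

## A Proofs of technical results

We use three elementary facts throughout.

- If $G\le cG'$ are probability measures, then $\mathrm{Var}_Gf\le c\,\mathrm{Var}_{G'}f$.
- If all $d$ cell probabilities are at least $\gamma$, then the first $d-1$ cell indicators have covariance at least $\gamma^2I$. This follows from $\mathrm{Var}_qf=\frac12\sum_{a,b}q_aq_b(f_a-f_b)^2$ with $f_d=0$.
- Replacing the output by the empty list on an event of probability $\pi$ changes the error by at most $2\pi$. Failures of an algorithm can therefore be bounded separately.

### A.1 Proof of Proposition 1

Given $(Y,M)$, the test applied to $Z^*$ rejects with probability at most $\alpha$. Replacing $Z^*$ by $Z$ changes any probability given $Y=y$ by at most $\mathrm{err}_n(P\mid y)$. The argument for confidence sets is the same. ∎

### A.2 Verification of Examples 1–4

If $\ell\in L^2$, then conditional expectation is a compact operator, so $\rho$ is attained. If $\rho=1$, there are nonconstant functions with $h(X_1)=g(Y_1)$ almost surely. When $\ell>0$, this identity also holds under $P\otimes Q$, which is impossible.

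In all four examples $\ell>0$. Writing $q$ for the density of $Y_1$, it remains to bound

$$
\|\ell\|^2=\int\frac{E[k(y\mid X_1)^2]}{q(y)}\,dy.
$$

In Example 1, $\rho$ is the ordinary correlation and $\|\ell\|^2=(1-\rho^2)^{-1}$ (Lancaster, 1957). In Example 2, $q(y)\ge c/(1+y^2)$, so $\|\ell\|^2\le C(1+EX_1^2)$. In Example 4, after standardizing the noise, the integrand is at most $C\exp(-|y|^2/2+C|y|)$.

In Example 3, let $\nu$ be the Poisson rate, $\nu'>0$ the Skellam parameter, and $f$ the mass function of the noise. Then $\|\ell\|^2=\sum_yE[f(W_1)\mid Y_1=y]$. The contribution from $|W_1|\ge\sqrt{|y|}$ is summable, and it includes all $y\le0$. As $y\to\infty$, we have $q(y)\ge c(\nu+\nu')^y/y!$, while $P\{x\}\le e^{o(y)}\nu^y/y!$ for $|x-y|<\sqrt y$. Thus

$$
\Pr(|W_1|<\sqrt y\mid Y_1=y)\le e^{o(y)}\{\nu/(\nu+\nu')\}^y,
$$

which is also summable. ∎

### A.3 Proof of Theorem 1

Let $\Pi_X$ and $\Pi_Y$ denote averaging over the $X$-cells under $P$ and over the $Y$-cells under $Q$. We begin by bounding the mutual information, denoted $\mathrm{MI}$, that survives shuffling.

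**Lemma S1.** *Suppose that $\|\ell-\Pi_X\ell\|\le\epsilon$, where $0<\epsilon\le1$. Take $n_0$ independent pairs $(X_i,Y_i)$, and let $\mathbf a=(a_i)$ record the cells of the $X_i$. Let $\Xi$ be the multiset formed by the $Y_i$ and $r$ further independent draws from $Q$. Then*

$$
\mathrm{MI}(X_1,\dots,X_{n_0};\Xi\mid\mathbf a)\le\frac{n_0\,\epsilon\,\|\ell\|^2}{r+1}.
$$

*Proof.* First let $n_0=1$. Given $X_1=x$, a random ordering of $\Xi$ has density $F_x=(r+1)^{-1}\sum_{j=0}^r\ell(x,y_j)$ with respect to $Q^{r+1}$. Put $\bar F=\Pi_XF$ and $G=(1-\epsilon)\bar F+\epsilon$. Then $G\ge\epsilon$ is a density that depends on $x$ only through its cell. Since $\mathrm{KL}\le\chi^2$,

$$
\mathrm{MI}(X_1;\Xi\mid a_1)\le E\,\mathrm{KL}(F_{X_1}\|G)\le\frac{\|F-G\|^2}{\epsilon}=\frac{\|F-\bar F\|^2+\epsilon^2\|\bar F-1\|^2}{\epsilon},
$$

where the norms are in $L^2(P\otimes Q^{r+1})$. For fixed $x$, both $F-\bar F$ and $\bar F-1$ are averages of $r+1$ independent centred terms. Their squared norms are therefore at most $\epsilon^2/(r+1)$ and $(\|\ell\|^2-1)/(r+1)$, respectively. This proves the case $n_0=1$.

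In general, the chain rule gives the sum of the terms $\mathrm{MI}(X_i;\Xi\mid\mathbf a,X_1,\dots,X_{i-1})$. Each is at most $\mathrm{MI}\{X_i;\Xi,(X_j,Y_j)_{j\ne i}\mid a_i\}$. The other pairs are independent of the $i$th pair and of the extra draws, and their $Y$-values can be deleted from $\Xi$. Each term thus reduces to the case $n_0=1$. ∎

We now prove the theorem. Constants $C$ may depend on $P$, $K$ and $\delta$, but not on $n$ or $d$. We write $\omega_n$ for any quantity that is $O(n^{-c})$ for some $c>0$. This notation absorbs powers of $d$.

*Step 1: the pilots.* By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, with probability tending to one every cell has probability in $[1/(2d),2/d]$, and every sample covariance is within $n^{-1/3}$ of its target. We condition on such pilot sets. All bounds below are uniform over them.

Let $p=Ee(X_1)$, and let $\Sigma,H,\Gamma,V$ be the population versions of the matrices in the algorithm. We have

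$$
\Sigma\succeq\frac{I}{4d^2},\qquad H=\mathrm{Var}(g)-\mathrm{Var}(Kg)\succeq(1-\rho^2)\mathrm{Var}(g)\succeq\frac{(1-\rho^2)I}{4d^2}.
$$

Hence all four matrices are estimated with error $\omega_n$.

Under the probability integral transform, $\ell$ becomes an element of $L^2([0,1]^2)$, and the cells become intervals of length at most $2/d$. Approximating $\ell$ by continuous functions gives a deterministic positive sequence $\epsilon_n\to0$ with

$$
\|\ell-\Pi_X\ell\|\le\epsilon_n,\qquad\|\ell-\Pi_Y\ell\|\le\epsilon_n .
$$

*Step 2: orthogonality.* On mean-zero functions, define $Af=E[f(X_1)\mid Y_1]$. Its adjoint is $K$, its norm is $\rho$, and its kernel is $\ell-1$. Its Hilbert–Schmidt norm is thus at most $\|\ell\|$, while $(I-\Pi_Y)A$ and $(I-\Pi_X)K$ have Hilbert–Schmidt norms at most $\epsilon_n$. Define

$$
h=\Sigma^{-1/2}(e-p),\qquad u=\Sigma^{-1/2}\Gamma(g-Eg),\qquad \psi_i=h(X_i)-u(Y_i)+Ku(X_i).
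$$

Since $E[D_i\mid X_i]=0$, we have $\mathrm{Cov}(D_i,g(Y_i))=H$. It follows that

$$
\mathrm{Cov}(\psi_i,g(Y_i))=0,\qquad \mathrm{Var}(\psi_i)=\Sigma^{-1/2}V\Sigma^{-1/2}.\tag{S1}
$$

For a unit vector $v$, put $u_v=v^\top u$ and $t=\|u_v\|^2-\|Ku_v\|^2$. By (S1), $t=\langle A(v^\top h),u_v\rangle$, so

$$
(1-\rho^2)\|u_v\|^2\le t\le\rho\|u_v\|.
$$

Therefore $\|u_v\|\le\rho/(1-\rho^2)$, and $\mathrm{Var}(v^\top\psi_i)=1+t\le(1-\rho^2)^{-1}$. This gives $1-\rho^2-\omega_n\le\hat\lambda\le1$. Since $(1-\delta)(1-3\delta)>1-4\delta$, the planned size $M$ satisfies the claimed bound.

Let $f=h+Ku$ and $b(Y_i)=E[\psi_i\mid Y_i]$, so that $b=Af-u$. By (S1), $\Pi_Yb=0$. Hence $u=\Pi_YAf$ and $b=(I-\Pi_Y)Af$. The maps $v\mapsto v^\top f$ and $v\mapsto u_v$ have operator norm at most $C$. Composing them with the Hilbert–Schmidt operators above gives the dimension-free bounds

$$
E|u|^2\le C,\qquad E|b|^2\le C\epsilon_n^2,\qquad E|(I-\Pi_X)Ku|^2\le C\epsilon_n^2.\tag{S2}
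$$

*Step 3: the counts are fresh.* The vector that the algorithm rounds is $Mp+\sqrt M\,\Sigma^{1/2}T$, where

$$
T=\frac{\sqrt M}{n_0}\sum_{i\in\mathcal I}\psi_i+\Delta+\zeta,\qquad \Delta=\frac{\sqrt M}{n_0}\Sigma^{-1/2}(\Gamma-\hat\Gamma)\sum_{i\in\mathcal I}D_i .
$$

Here $E|\Delta|=\omega_n$, and $\zeta=\Sigma^{-1/2}\xi\sim N(0,\Omega)$ is independent of the data. For large $n$, we have $\Omega\succeq(\delta/2)I$ and $\Omega=I-(M/n_0)\mathrm{Var}(\psi_i)+\omega_n$.

For any two functions $S,S'$ of the data, the formula for the distance between Gaussian shifts gives

$$
\mathrm{TV}\{(\text{data},S+\zeta),(\text{data},S'+\zeta)\}\le C\,E|S-S'|.\tag{S3}
$$

By (S2) and (S3), we may delete $\Delta$ and replace $\psi_i$ by $\psi_i-b(Y_i)$, at a cost of $C\epsilon_n+\omega_n$.

Given $Y$, these summands are independent, centred and bounded by a power of $d$. For any Borel set $E$, the function $z\mapsto\Pr(z+\zeta\in E)$ has third derivative at most $C$ in every unit direction. Lindeberg's argument therefore replaces the summands by Gaussian vectors with the same conditional covariances, at a total variation cost of $\omega_n$.

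The resulting conditional distribution is $N(0,\Omega_Y)$, where

$$
\Omega_Y=\Omega+\frac{M}{n_0^2}\sum_{i\in\mathcal I}\mathrm{Var}(\psi_i\mid Y_i).
$$

Since $E\,\mathrm{Var}(\psi_i\mid Y_i)=\mathrm{Var}(\psi_i)-E[bb^\top]$, we have $E\|\Omega_Y-I\|_F\le C\epsilon_n^2+\omega_n$. In every dimension, $\mathrm{TV}\{N(0,S),N(0,I)\}\le\frac32\|S-I\|_F$ (Devroye et al., 2018, Theorem 1.1). Hence $(Y,T)$ is within $o(1)$ of $\mathcal L(Y)\otimes N(0,I)$.

Consider the lattice points within sup-norm distance $n^{0.6}$ of $Mp$. They carry multinomial probability $1-\omega_n$. By Stirling's formula, the multinomial probability of each is $1+\omega_n$ times the $N(Mp,M\Sigma)$ probability of the surrounding unit cube. Thus

$$
\mathrm{TV}\{\mathcal L(Y,U),\ \mathcal L(Y)\otimes\mathrm{Mult}(M,p)\}\to0.\tag{S4}
$$

As $M\le(1-\delta)n_0$, it also follows that, with probability tending to one, every $U_a$ lies between zero and the number of working units in cell $a$. The algorithm therefore fails with vanishing probability.

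*Step 4: the positions within cells are fresh.* Choose $r=\lceil n\sqrt{\epsilon_n}\rceil$ reserve units at random, which is possible for large $n$. Condition on the identities and values of the other reserve units. Let $\mathcal J$ consist of the working units and the $r$ chosen units, and let $\Xi$ be the multiset $\{Y_i:i\in\mathcal J\}$. Define

$$
T'=\frac{\sqrt M}{n_0}\Big\{\sum_{i\in\mathcal I}(h+\Pi_XKu)(X_i)-\sum_{i\in\mathcal J}u(Y_i)\Big\}+\zeta .
$$

By (S2), $E|T-T'|\le C\epsilon_n+C\sqrt{r/n}+\omega_n\to0$. By (S3), we may replace $U$ by the counts $U'$ computed from $T'$. These depend only on $\Xi$, $\zeta$ and the cell labels $\mathbf a$ of the working units.

Lemma S1 gives $\mathrm{MI}(X_{\mathcal I};\Xi\mid\mathbf a)\le\sqrt{\epsilon_n}\|\ell\|^2\to0$. By Pinsker's inequality, we may therefore redraw each working $X_i$ independently from $P$ conditioned on its cell, keeping $(\mathbf a,\Xi,\zeta)$ fixed, at a cost of $o(1)$.

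After this change, and apart from the failure event, the output is a shuffled list of $U'_a$ independent draws from each cell $a$. With multinomial counts, such a list has distribution $P^M$. By (S4), $(\Xi,Z)$ is thus within $o(1)$ of $\mathcal L(\Xi)\otimes P^M$.

Finally, $\mathcal I$ is a uniformly random subset of $\mathcal J$, and the algorithm treats the working units symmetrically. Given $(\Xi,Z)$, the vector $(Y_i)_{i\in\mathcal J}$ is therefore a uniformly random ordering of $\Xi$. So the same bound holds with that vector in place of $\Xi$. Averaging over the pilots and the remaining reserve units proves that $\mathrm{err}_n(P)\to0$. ∎

### A.4 Proof of Theorem 2

Write $Ah=E[h(X_1)\mid Y_1]$. Bounded functions are dense in $L^2(P)$, so there is a bounded centred $h$ with $\lambda\|h\|^2+\|Ah\|^2>\|h\|^2$. Under $P_t$, the distribution of $Y_1$ is $dQ_t=(1+tAh)\,dQ$. The two Fisher informations are

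$$
i_X(t)=E_P\frac{h^2}{1+th},\qquad i_Y(t)=E_Q\frac{(Ah)^2}{1+tAh}.
$$

By continuity, $\lambda i_X(t)+i_Y(t)>i_X(t)$ near zero.

Suppose that a procedure as in the statement exists. Let $m=\lfloor\lambda n\rfloor$, and pad the output arbitrarily when $M<m$. Let $\varepsilon_n(t)$ be the total variation distance between $(Y,Z_1,\dots,Z_m)$ and $Q_t^n\otimes P_t^m$. This is continuous in $t$ and tends to zero pointwise.

By dominated convergence, the integral of $\varepsilon_n(t)+\varepsilon_n(t+n^{-1/2})$ over a small closed interval about zero tends to zero. Hence there are points $t_n$ in that interval at which this sum tends to zero. Pass to a subsequence with $t_n\to t$.

By Taylor expansion, the Hellinger affinity between the distributions of $X$ at $t_n$ and at $t_n+n^{-1/2}$ converges to $\exp\{-i_X(t)/8\}$. The affinity is uniformly continuous in total variation. Consequently, the affinity between the corresponding distributions of $(Y,Z_1,\dots,Z_m)$ converges to $\exp[-\{i_Y(t)+\lambda i_X(t)\}/8]$, which is strictly smaller.

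But $(Y,Z)$ is generated from $X$ by a kernel that does not depend on $t$, and a kernel cannot decrease affinity. This is a contradiction. ∎

### A.5 Proof of Proposition 2

The exponential distribution satisfies the Poincaré inequality $\mathrm{Var}f\le4E(f')^2$. The resulting bound on $\rho$ is known (Klartag and Ordentlich, 2025), and its proof is short. We have $(Kg)'(x)=\mathrm{Cov}\{g(x+W_1),W_1\}/\tau^2$. The Cauchy–Schwarz inequality then gives

$$
\mathrm{Var}(Kg)\le4\tau^{-2}\{\mathrm{Var}(g)-\mathrm{Var}(Kg)\},
$$

so $\rho^2\le4/(4+\tau^2)$.

For $t>0$, consider the event

$$
\{\max_iY_i\le\log n,\ \ \max_jZ_j>\log n+t\}.
$$

For a subsample, this event requires a unit with $X_i>\log n+t$ and $W_i<-t$. Its probability is at most $e^{-t}\Phi(-t/\tau)$. For the ideal list, the bound $\Pr(Y_1>y)\le e^{-y+\tau^2/2}$ shows that its probability is at least

$$
\exp(-e^{\tau^2/2})\{1-\exp(-\lambda e^{-t})\}-o(1).
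$$

For a sufficiently large fixed $t$, the second bound exceeds the first by a positive constant. ∎

### A.6 Proof of Theorem 3

We first show that a gap between covariances suffices for one count vector to be an approximate convolution factor of another. The argument uses the saddlepoint method (Daniels, 1954) to show that a formal deconvolution is almost nonnegative.

**Lemma S2.** *Let $N$ and $U$ each be a sum of at most $n$ independent vectors. Suppose that each summand takes values among zero and the standard basis vectors of $\mathbb Z^D$, each with probability at least $\gamma$. If $\mathrm{Var}(N)-\mathrm{Var}(U)\succeq\gamma nI$, then there is an $R\in\mathbb Z^D\cap[-n,n]^D$, independent of $U$, with*

$$
\mathrm{TV}(N,U+R)\le Ce^{-cn}.
$$

*The constants depend only on $D$ and $\gamma$.*

*Proof.* We may assume that $n$ is large. Define

$$
\Psi(z)=n^{-1}\{\log Ee^{z^\top N}-\log Ee^{z^\top U}\}.
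$$

For complex $z$ with $|z|_\infty<1/2$, the moment generating function of each summand is within $e^{1/2}-1<1$ of one. So $\Psi$ is analytic and uniformly bounded there, and its derivatives of order at most three are uniformly bounded on $|z|_\infty\le1/4$.

We can therefore fix $\delta>0$ such that, for real $s,t\in\mathcal B=[-\delta,\delta]^D$, we have $\nabla^2\Psi(s)\succeq(\gamma/2)I$ and

$$
\left|\Psi(s+it)-\Psi(s)-it^\top\nabla\Psi(s)+\tfrac12t^\top\nabla^2\Psi(s)t\right|\le C|t|^3\le\gamma|t|^2/8.\tag{S5}
$$

In particular, $\mathrm{Re}\,\Psi(s+it)\le\Psi(s)-\gamma|t|^2/8$. For $u\in\mathbb Z^D$, define the real numbers

$$
r_s(u)=(2\pi)^{-D}\int_{\mathcal B}\exp\{n\Psi(s+it)-(s+it)^\top u\}\,dt.
$$

The covariance assumption forces $N$ to have at least $\gamma n$ summands. On $[-\pi,\pi]^D\setminus\mathcal B$, the characteristic function of each has squared modulus at most $1-2\gamma^2(1-\cos\delta)$. Fourier inversion thus gives, uniformly in $u$,

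$$
E\,r_0(u-U)=\Pr(N=u)+O(e^{-cn}).\tag{S6}
$$

We claim that $r_0(u)\ge-Ce^{-cn}$ whenever $|u|_\infty\le2n$. Let $|s|\le\delta'\le\delta$, and apply Cauchy's theorem one coordinate at a time. The difference $r_s(u)-r_0(u)$ is a sum of $2D$ boundary integrals, on each of which some $|t_j|$ equals $\delta$. Their integrands have modulus at most $\exp(C\delta'n-\gamma\delta^2n/8)$. For a sufficiently small fixed $\delta'$, the difference is therefore $O(e^{-cn})$.

Now choose $s$ to minimize $F(s)=\Psi(s)-s^\top u/n$ over $|s|\le\delta'$. There are two cases.

- If $|s|=\delta'$, then strong convexity and $F(0)=0$ give $F(s)\le-\gamma\delta'^2/4$. Hence $|r_s(u)|\le e^{-cn}$.
- Otherwise $\nabla F(s)=0$. By (S5), $(2\pi)^De^{-nF(s)}r_s(u)$ differs from $\int_{\mathcal B}\exp\{-nt^\top\nabla^2\Psi(s)t/2\}\,dt\ge cn^{-D/2}$ by at most $C\int n|t|^3e^{-\gamma n|t|^2/8}dt=O(n^{-(D+1)/2})$. Hence $r_s(u)>0$.

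This proves the claim.

Let $r$ be the positive part of $r_0$, restricted to $[-n,n]^D$. For $u\in[0,n]^D$, the restriction does not affect $E\,r(u-U)$, so (S6) holds with $r$ in place of $r_0$. For other $u\in[-n,2n]^D$, the claim and (S6) give $0\le E\,r(u-U)\le Ce^{-cn}$. Elsewhere this expectation is zero.

Summing over at most $(3n+1)^D$ points shows that $\mathcal L(U)*r$ is exponentially close to $\mathcal L(N)$ in $\ell^1$. Normalizing $r$ gives the distribution of $R$. ∎

We now prove the theorem, working conditionally on $Y=y$. Constants $C_L$ depend only on $L$, while $C$ and $c$ may also depend on $\eta$ and $d$.

*Step 1: reduction to labels.* The labelling probabilities in Algorithm 2 sum to a number in $[\beta e^{-\eta},1]$. Each unit is thus discarded with probability at most $C_L\eta$. Moreover,

$$
\Pr(X_i\in dx,\ \text{label }a)=\beta\,w_i(t_a)\{1_{A_a}(x)+\eta/d\}\,P(dx).
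$$

Put $\pi_a=P(A_a)+\eta/d$ and $p_a=\pi_a/(1+\eta)$. Given that unit $i$ is labelled, its label has distribution $p_i$. Given all the labels, the labelled observations are independent, and one with label $a$ has distribution $G_a=(1_{A_a}+\eta/d)P/\pi_a$.

The $G_a$ do not depend on $i$ or $y$, and $\sum_ap_aG_a=P$. It therefore suffices to show that $M$ is large enough, that the drawn counts are close to $\mathrm{Mult}(M,p)$, and that enough units are available.

*Step 2: the size.* Since $\sum_aw_i(t_a)\pi_a\le1/\beta$, we have $p_{ia}\ge\beta w_i(t_a)\pi_a$. Hence $\sum_{i\le n}p_{ia}/p_a\ge\beta m^*$.

For nonconstant $f\in\mathbb R^d$, let $h=\sum_af_a1_{A_a}$. Shift and scale $f$ so that $E_Ph=0$ and

$$
E_Ph^2+\frac\eta d\sum_af_a^2=1.
$$

Then $\mathrm{Var}_pf\le1$. Since $p_{ia}\le Lp_a$, the mean of $f$ under $p_i$ is at most $\sqrt L$ in absolute value. Therefore

$$
\mathrm{Var}_{p_i}f\ge\beta e^{-\eta}\,\mathrm{Var}_{P_i}h+\frac{\beta\eta}{d}\sum_aw_i(t_a)\big(f_a^2-2\sqrt L\,|f_a|\big).
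$$

We have $w_i\le L$, and the Cauchy–Schwarz inequality gives $(\eta/d)\sum_a|f_a|\le\sqrt\eta$. Summing over $i$ and using both terms in the definition of $m^*$ yields

$$
\sum_{i\le n}\mathrm{Var}_{p_i}f\ge\beta e^{-\eta}m^*-2L^{3/2}\sqrt\eta\,n .
$$

Fix $\kappa\in(0,\eta/6]$, to be chosen below. The pilot sum defining $\hat p_a$ has mean $\beta\pi_a\sum_{i\le\lceil\eta n\rceil}w_i(t_1)$, and $\pi_a\ge\eta/d$. By Hoeffding's inequality, with probability at least $1-Ce^{-cn}$,

$$
\max_a|\log(\hat p_a/p_a)|\le\kappa,\qquad n-|\mathcal I|\le C_L\eta n.\tag{S7}
$$

Each unit contributes at most $L$ to either ratio in $\mu(p)$. Replacing $p$ by $\hat p$ changes these ratios by a factor of at most $e^{3\kappa}$. Since $m^*\le n$, it follows that on (S7), for large $n$,

$$
M\ge m^*-C_L\sqrt\eta\,n.
$$

We choose $\eta$ so that $C_L\sqrt\eta\le\epsilon$.

*Step 3: the counts.* Condition on the pilot and on $\mathcal I$, and suppose that (S7) holds and $M>0$. Under $\hat p$, the definition of $M$ ensures that $\mathrm{Var}(N)-\mathrm{Var}(U)$ is at least $\eta n$ times the covariance of one multinomial draw. All label probabilities are bounded below in terms of $\eta$, $d$ and $L$. Lemma S2 gives $\mathrm{TV}(N,U+R)\le Ce^{-c_0n}$, where $c_0$ does not depend on $\kappa$.

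Let $\nu(u,z)$ be the joint mass function of the drawn counts and the observed counts under $\hat p$. Let $\nu'(u,z)$ be that of $(U,U+R)$. They share the conditional distribution of $u$ given $z$, where a failed draw is recorded as a separate symbol. Hence $\|\nu-\nu'\|_1\le Ce^{-c_0n}$.

Passing from $\hat p$ to the true $p$ multiplies $\nu(u,z)$ by

$$
\Lambda(z)=\frac{e^{\theta^\top z}}{E_{\hat p}e^{\theta^\top N}},\qquad \theta_a=\log\frac{p_a\hat p_d}{\hat p_ap_d}.
$$

On $[-n,2n]^{d-1}$, we have $\Lambda\le e^{6d\kappa n}$. Choosing $\kappa\le c_0/(12d)$ gives $\|\Lambda\nu-\Lambda\nu'\|_1\le Ce^{-c_0n/2}$.

Because $U$ and $R$ are independent, the first marginal of $\Lambda\nu'$ is proportional to $e^{\theta^\top u}\Pr_{\hat p}(U=u)$, and hence to $\mathrm{Mult}(M,p)$. Its total mass is within $Ce^{-c_0n/2}$ of one. The drawn counts are therefore exponentially close to $\mathrm{Mult}(M,p)$.

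Finally, the expected number of available units with label $a$ is

$$
\sum_{i\in\mathcal I}p_{ia}\ge e^{-3\kappa}\mu(\hat p)\,p_a\ge(M+\eta n/2)\,p_a,
$$

where we used $\mu(\hat p)\le n$. By Hoeffding's inequality, the last step of the algorithm fails with probability at most $Ce^{-cn}$. Increasing $C$ covers small $n$. ∎

### A.7 Proof of Theorem 4

Write $s(x)=\sum_iw_i(x)$. For any sequence of points $x_n$, let $P'=(1-1/n)P+\delta_{x_n}/n$. The conditional distribution of the data under $P'$ dominates $e^{-s(x_n)/n}+o(1)$ times their conditional distribution under $P$.

Since $P$ has no atoms, the event $\{M\ge m_n,\ x_n\notin Z\}$ has probability tending to one under $P$. Under $P'$, validity bounds its probability by $e^{-m_n/n}+o(1)$. As $s\le Ln$, we conclude that

$$
m_n\le\inf_xs(x)+o(n).\tag{S8}
$$

Next, let $h_n$ be uniformly bounded, with mean zero and variance one under $P$. Put $dP'=(1+h_n/\sqrt n)\,dP$. Then

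$$
dP'_i/dP_i=1+(h_n-E_{P_i}h_n)/\sqrt n+O(1/n).
$$

The likelihood ratio of the data has bounded second moment. Thus $M\ge m_n$ with probability tending to one under $P'$ as well. The Hellinger affinity between the two data distributions is $\exp\{-\sum_i\mathrm{Var}_{P_i}h_n/(8n)\}+o(1)$. For the first $m_n$ outputs, it is $\exp\{-m_n/(8n)\}+o(1)$. A kernel cannot decrease affinity, so

$$
m_n\le\sum_i\mathrm{Var}_{P_i}h_n+o(n).\tag{S9}
$$

To pass to all $h\in L^2(P)$, fix $\eta$ and a partition from Condition 2. Let bars denote cell averages under $P$. Centred functions with variance one that are constant on cells are uniformly bounded, up to null cells. Hence (S9) holds uniformly over them. Since $w_i\ge e^{-\eta}\bar w_i$,

$$
\mathrm{Var}_{P_i}h\ge e^{-\eta}\big\{\mathrm{Var}_{P_i}\bar h+E_P[\bar w_i(h-\bar h)^2]\big\}.
$$

Sum over $i$, and apply (S9) to the first term and (S8) to the second. This gives, uniformly in $h$,

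$$
\sum_i\mathrm{Var}_{P_i}h\ge e^{-\eta}\{m_n-o(n)\}\mathrm{Var}_Ph.
$$

As $\eta$ is arbitrary, this bound and (S8) prove the result. ∎

### A.8 Proof of Corollary 1

Let $w_y(x)=k(y\mid x)/\int k(y\mid x')\,dP(x')$. Consider the functions

$$
y\mapsto\frac{\mathrm{Var}\{h(X_1)\mid Y_1=y\}}{\mathrm{Var}_Ph}\qquad\text{and}\qquad y\mapsto w_y(x),
$$

indexed by $h$ and $x$. They take values in $[0,L]$. Under $Q$, those of the first kind have mean at least $1-\rho^2$, and those of the second kind have mean one. The infimum of their sample means is $m^*(P,Y)/n$.

Fix $\eta'>0$ and a corresponding partition from Condition 2, with representatives $t_a$. Divide the $y$-space into finitely many pieces according to the numbers $\log\{k(y\mid t_a)/k(y\mid t_1)\}$, rounded to multiples of $\eta'$. These pieces do not depend on $P$.

If $y$ and $y'$ share a piece, then $w_y\le e^{6\eta'}w_{y'}$ everywhere. All of the functions above therefore oscillate by at most $C_L\eta'$ on each piece. Take $\eta'$ small, and apply Hoeffding's inequality to the frequencies of the pieces. Uniformly in $P$, this gives

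$$
\Pr\{m^*(P,Y)<(1-\rho^2-\epsilon/2)n\}\le Ce^{-cn}.
$$

The result follows from Theorem 3 with $\epsilon/2$ in place of $\epsilon$. ∎
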